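\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)},aysep={}}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\aff}{aff}

\begin{document}
\title{Universal Discretization of Center-Based Problems in Fixed Dimensions When the Norm Is Not Known in Advance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Universal Discretization When the Norm Is Not Known in Advance}
\institute{}
\maketitle

\begin{abstract}
An $\alpha$-collection for an $n$-point set $X\subset\R^d$ is a set of candidate centers in which every point of space has a substitute at most $\alpha$ times as far from each element of $X$.
Shenmaier proved that, for fixed $d$ and $\alpha>1$, each norm has its own $\alpha$-collection of size $O(n)$.
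We determine what happens if the candidates must be chosen before the norm.
Fix $d\ge2$ and $\alpha$.
For the family of all norms, the worst-case size of a common $\alpha$-collection is $n$ if $\alpha\ge2$, is $\Theta(n^d)$ if $2-2/d<\alpha<2$, and is infinite, already for $n=d$, if $\alpha\le2-2/d$.
For $1<\alpha<2$, a family of norms admits linear size if and only if its members are, up to scaling, within a bounded factor of the standard Euclidean norm.
For the family of all norms within a factor $\kappa$, the worst-case size is $\Theta(n\kappa^{d-1})$ when $d\ge3$ and $1<\alpha<2-2/d$.
The bound $O(n^d)$ rests on an affine analogue of well-separated pair decompositions.

\medskip\noindent{\bf Keywords:} Clustering $\cdot$ Facility location $\cdot$ Approximate centers $\cdot$ Lower bounds $\cdot$ Projection constants
\end{abstract}

\section{Introduction}
Let $X$ be a set of $n$ points in $\R^d$, let $\nu$ be a norm, and let $\alpha\ge1$.
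A set $C\subseteq\R^d$ is an \emph{$\alpha$-collection} for $X$ in the norm $\nu$ if, for each $p\in\R^d$, there is $c\in C$ with
$$\nu(x-c)\le\alpha\,\nu(x-p)\quad\mbox{for all }x\in X.$$
Restricting centers to such a set stretches no point-to-center distance by more than a factor of $\alpha$.
One list of candidates therefore serves $k$-Means, $k$-Median, $k$-Center, and their variants with weights, capacities, or outliers.

The list does not depend on the objective function, but it does depend on the norm.
In many models the norm is unavailable when the list is made.
Features may be reweighted later, or each cluster may have its own Mahalanobis norm which is optimized together with its center \citep{GK}.
This leads to the following notion.

\medskip\noindent\textbf{Definition.}
{\it Given a nonempty family $\F$ of norms on $\R^d$, a \emph{common $\alpha$-collection} for $X$ and $\F$ is a set which is an $\alpha$-collection for $X$ in every norm of $\F$.
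The least cardinality of such a set, in the worst case over all $n$-point sets $X$, is denoted by $N(n,\alpha,\F)$.}

\medskip
The question of this paper is how far the linear bound known for a single norm extends to families of norms.

\medskip\noindent\textbf{Related work.}
Collections were introduced by \citet{Shen2019,Shen2022}, who studied them in high-dimensional Euclidean space.
For an arbitrary given norm on $\R^d$, \citet{Shen2021} constructed $(1+\eps)$-collections of size $(2/\eps)^{O(d)}n$ from well-separated pair decompositions (WSPD).
Both the decomposition and the coverings in that construction depend on the norm.
He also observed that $X$ is a $2$-collection for itself in any metric.
We know of no earlier bounds on common collections with $\alpha<2$.

The closest norm-independent statements come from location theory.
In the plane, optimal locations may be sought in the convex hull of the input whatever the norm is \citep{WH}.
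In higher dimensions this property characterizes inner product spaces \citep[see][]{DM}.
These results concern exact domination by an infinite set.
Our thresholds are expressed through norms of projections onto hyperplanes, which were studied by \citet{Boh}; see also \citet{Kobos}.

\citet{KS} extended WSPD from pairs to simplices.
Their decomposition has linear size, but its error is measured against the Euclidean radius of a simplex.
This is too coarse when a norm can magnify a thin direction arbitrarily.

\medskip\noindent\textbf{Our contributions.}
Fix $d\ge2$ and $\alpha$, and let $n\ge d$.
For the family $\F_{all}$ of all norms on $\R^d$, we prove in Theorem~\ref{t:all} that
$$N(n,\alpha,\F_{all})=\begin{cases}
\infty&\mbox{if }1\le\alpha\le2-2/d,\\
\Theta(n^d)&\mbox{if }2-2/d<\alpha<2,\\
n&\mbox{if }\alpha\ge2.
\end{cases}$$
The lower bounds hold for almost every input.
In the plane, then, every factor $1+\eps<2$ costs $\Theta(n^2)$ candidates.
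In $\R^3$, no finite list achieves the factor $4/3$ even for the vertices of a triangle.

The upper bound adapts to the norm.
In time $O(n^d\ln n+n^d\eps^{-3d})$, we construct one set of $O(n^d\eps^{-3d})$ points which is a $(\lambda(\nu)+\eps)$-collection in every norm $\nu$, where $\lambda(\nu)$ is the hyperplane projection constant of $\nu$ (Theorem~\ref{t:upper}).
If $X$ contains $d$ affinely independent points, no finite set achieves a factor below $\lambda(\nu)$ for all the linear images of $\nu$ (Theorem~\ref{t:lambda}).
For Mahalanobis norms the resulting factor is $1+\eps$, and for small $\eps$ the exponent of $n$ is again optimal (Theorem~\ref{t:weights}).

The main tool may be of separate interest.
The points of $X$ can span $\binom n{d+1}$ full-dimensional simplices, yet $O(n^d)$ parallelepipeds suffice to enclose each of them in one of comparable volume.
This bound is tight (Theorem~\ref{t:boxes}).

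Finally, we describe exactly when linear size survives.
The \emph{distortion} of a norm is the ratio of its maximum to its minimum on the standard Euclidean unit sphere.
For $1<\alpha<2$, we have $N(n,\alpha,\F)=O(n)$ if the distortions in $\F$ are bounded, and $N(n,\alpha,\F)=\Omega(n\ln n)$ otherwise (Theorem~\ref{t:linear}).
For the family $\F_\kappa$ of all norms of distortion at most $\kappa$, we obtain $N(n,\alpha,\F_\kappa)=\Theta(n\kappa^{d-1})$ whenever $d\ge3$ and $1<\alpha<2-2/d$ (Theorem~\ref{t:kappa}).

\section{Basic definitions and properties}
Throughout, $d\ge2$ is fixed and the constants in $O$, $\Omega$, $\Theta$ may depend on $d$.
The Euclidean norm is written as $|\cdot|$, and $e_1,\dots,e_d$ is the standard basis.
Running times refer to the real RAM with the operations $\lfloor x\rfloor$ and $\lfloor\log_2x\rfloor$.

\medskip\noindent\textbf{Definition.}
{\it For a point $p$, a nonempty set $Y\subseteq\R^d$, and a norm $\nu$, the set
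$$U_\alpha(p,Y,\nu)=\{c\in\R^d\mid\nu(x-c)\le\alpha\,\nu(x-p)\mbox{ for all }x\in Y\}$$
is called an \emph{$\alpha$-zone} of $Y$.}

\medskip
A zone is compact and convex, contains $p$, and is unchanged when $\nu$ is rescaled.
A common $\alpha$-collection for $X$ and $\F$ meets every zone $U_\alpha(p,Y,\nu)$ with $Y\subseteq X$ and $\nu\in\F$.
Pairwise disjoint zones thus give lower bounds on its size.
If $T$ is an affine bijection with linear part $T_0$, then
\begin{equation}\label{e:aff}
T\,U_\alpha(p,Y,\nu)=U_\alpha(Tp,\,TY,\,\nu\circ T_0^{-1}).
\end{equation}
We call $\nu\circ T_0^{-1}$ a \emph{linear image} of $\nu$.
The linear images of $|\cdot|$ are the \emph{Mahalanobis norms}.

\medskip\noindent\textbf{Example.}
For $x\in X$, we have $U_\alpha(x,X,\nu)=\{x\}$, so every collection contains $X$.
If $x$ is a $\nu$-nearest point of $X$ to $p$, then $\nu(y-x)\le\nu(y-p)+\nu(p-x)\le2\nu(y-p)$ for all $y\in X$ \citep{Shen2021}.
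Hence $N(n,\alpha,\F)=n$ for $\alpha\ge2$.

\medskip\noindent\textbf{Definition.}
{\it The \emph{hyperplane projection constant} $\lambda(\nu)$ is the least number $\lambda$ such that every $(d-1)$-dimensional subspace of $(\R^d,\nu)$ is the range of a linear projection of norm at most $\lambda$.}

\begin{fact}\label{f:lambda}
{\rm({\tt a})} For any norm, $1\le\lambda(\nu)\le2-2/d$, and the upper bound is attained by the norms $\ell_1$ and $\ell_\infty$ {\rm\citep{Boh,Kobos}}.\\
{\rm({\tt b})} If $d\ge3$, then $\lambda(\nu)=1$ exactly for the Mahalanobis norms {\rm\citep{Kakutani,Amir}}.
\end{fact}

The next lemma restates this constant in terms of zones.
The use of Helly's theorem in it goes back to \citet{Boh}.

\begin{lemma}\label{l:flat}
{\rm({\tt a})} For every flat $E$ and every point $p$, the zone $U_{\lambda(\nu)}(p,E,\nu)$ meets $E$.\\
{\rm({\tt b})} If $1\le\alpha<\lambda(\nu)$, there are a set $Y$ of $d$ affinely independent points and a point $p$ such that $U_\alpha(p,Y,\nu)$ misses $\aff Y$.
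\end{lemma}

\begin{proof}
Let $H$ be a hyperplane through the origin and let $p\notin H$.
The projections $P$ onto $H$ correspond bijectively to the points $q=Pp\in H$.
Every vector outside $H$ is a multiple of $p-x$ for some $x\in H$, and $P(p-x)=q-x$.
So, for $\alpha\ge1$, the norm of $P$ is at most $\alpha$ if and only if $q\in U_\alpha(p,H,\nu)$.

({\tt a}) The case $p\in E$ is trivial, and the case of a hyperplane follows from the above by translation.
Suppose that the compact convex set $U_{\lambda(\nu)}(p,E,\nu)$ misses a flat $E$.
By separation, it misses some hyperplane $H\supseteq E$.
But it contains $U_{\lambda(\nu)}(p,H,\nu)$, which meets $H$, a contradiction.

({\tt b}) For some $H$ and $p$, the compact convex sets $H\cap U_\alpha(p,\{x\},\nu)$, $x\in H$, have no common point.
By Helly's theorem in $H$, some $d$ of them have no common point.
By compactness, this persists under small perturbations of the corresponding $d$ points within $H$.
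So these points can be made affinely independent.
\hfill$\Box$
\end{proof}

A \emph{$t$-WSPD} of a finite set $V\subset\R^d$ is a family of pairs $\{A,B\}$ of disjoint subsets of $V$ with two properties.
Any two distinct points of $V$ lie on opposite sides of some pair.
In each pair, the Euclidean diameters of $A$ and $B$ are at most $dist(A,B)/t$, where $dist(A,B)$ is the Euclidean distance between the two sets.

\begin{fact}{\rm\citep{CK}}\label{f:wspd}
For fixed $d$ and $t$, any $m$-point set in $\R^d$ has a $t$-WSPD of $O(m)$ pairs, computable in time $O(m\ln m)$.
\end{fact}

\section{Common collections of size $O(n^d)$}
The candidates will be grid points in the barycentric coordinates of the simplices spanned by $X$.
A separate grid for each simplex would give $O(n^{d+1})$ points.
We first show that the full-dimensional simplices can share $O(n^d)$ grids.

\subsection{Standard boxes}
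Let $0\le k\le d$.
A \emph{box} in $\R^k$ is the image of $[-1,1]^k$ under a specified affine bijection, whose inverse gives the \emph{local coordinates} $u_1,\dots,u_k$.
For an affine function $f=f_0+\sum f_iu_i$ and the corresponding box $Q$, put
$$\|f\|_Q=\max_Q|f|=|f_0|+\dots+|f_k|.$$
In this subsection, a \emph{polytope} is a full-dimensional convex polytope in $\R^k$ with at most $d+1$ vertices.
A box $Q$ \emph{$M$-fits} a polytope $P$ if $P\subseteq Q$ and $\vol Q\le M\vol P$.
The volume of $\R^0$ is taken to be $1$.

\begin{lemma}\label{l:bary}
Let a box $Q$ $M$-fit a polytope $P$.\\
{\rm({\tt a})} If $P$ is a simplex, the barycentric coordinates of any point of $Q$ with respect to $P$ are at most $M$ in absolute value.\\
{\rm({\tt b})} For every affine function $f$, we have $\|f\|_Q\le O(M)\max_P|f|$.
\end{lemma}

\begin{proof}
Up to sign, a barycentric coordinate of a point of $Q$ is the volume of a simplex contained in $Q$ divided by $\vol P$.
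This gives ({\tt a}).
A polytope is covered by at most $2^{d+1}$ simplices spanned by its vertices, so $Q$ $O(M)$-fits one of them.
Applying ({\tt a}) to that simplex gives ({\tt b}).
\hfill$\Box$
\end{proof}

For a box $Q\subseteq\R^{k-1}$, an affine function $g$, and $h>0$, define the box
$$Q[g,h]=\{(y,t)\in\R^k\mid y\in Q,\ |t-g(y)|\le h\}.$$
Its volume is $2h\vol Q$, and its local coordinates are those of $Q$ together with $(t-g(y))/h$.

\medskip\noindent\textbf{Definition.}
{\it The box $\R^0$ is \emph{standard}.
A box in $\R^k$, $k\ge1$, is \emph{standard} if it has the form $Q[g,k2^s]$, where $Q$ is standard, $s\in\mathbb Z$, and the $k$ coefficients of $g$ in the local coordinates of $Q$ are integer multiples of $2^s$.}

\medskip
Finding an enclosing box of comparable volume by recursive projection is a familiar idea \citep[e.g.,][]{BH}.
We also need the number of suitable boxes to be bounded.

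\begin{lemma}\label{l:std}
There is a constant $M_0=M_0(d)$ such that every polytope $P$ is $M_0$-fitted by a standard box.
For any fixed $M$, only $O(1)$ standard boxes $M$-fit $P$, and they can be listed in time $O(1)$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial.
Write $P=\{(y,t)\mid y\in P',\ \varphi(y)\le t\le\psi(y)\}$ with $\varphi$ convex and $\psi$ concave, and let $h=\max(\psi-\varphi)$.
Since $\psi-\varphi$ is concave,
$$h\vol P'/k\le\vol P\le h\vol P'.$$
The concave function $\psi-h/2$ does not exceed the convex function $\varphi+h/2$, so some affine function $f$ lies between them.
Then $|t-f(y)|\le h/2$ on $P$.
Both $f$ and $h$ are found by a linear program of constant size.

Take a standard box $Q$ which $O(1)$-fits $P'$ and the integer $s$ with $h\le2^s<2h$.
Obtain $g$ by rounding the coefficients of $f$ to the nearest multiples of $2^s$.
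On $P$, we have $|t-g(y)|\le h/2+k2^{s-1}\le k2^s$.
So $Q[g,k2^s]$ contains $P$, and its volume is $O(h\vol P')=O(\vol P)$.

Conversely, let a standard box $Q[g,k2^s]$ $M$-fit $P$.
Then $Q\supseteq P'$, $2k2^s\ge h$, and $2k2^s\vol Q\le Mh\vol P'$.
Hence $Q$ $M$-fits $P'$ and $h\le2k2^s\le Mh$, which leaves $O(1)$ choices of $Q$ and $s$.
On $P'$, we have $|f-g|\le h/2+k2^s\le2k2^s$, so $\|f-g\|_Q=O(2^s)$ by Lemma~\ref{l:bary}({\tt b}).
This leaves $O(1)$ choices of $g$.
All the choices can be enumerated and tested in constant time.
\hfill$\Box$
\end{proof}

\subsection{From $O(n^{d+1})$ simplices to $O(n^d)$ boxes}
Up to constant factors, a simplex is determined by its projection to $\R^{d-1}$ and by the hyperplanes of two of its facets.
There are only $O(n^d)$ such hyperplanes.
We will group them by the projections of the facets and apply a WSPD to the \emph{hyperplanes} in each group.

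\begin{theorem}\label{t:boxes}
There is a constant $M=M(d)$ such that, for any $n$-point set $X\subset\R^d$, one can compute $O(n^d)$ boxes in time $O(n^d\ln n)$ so that every $d$-dimensional simplex with vertices in $X$ is $M$-fitted by one of them.
For any fixed $M$, some sets require $\Omega(n^d)$ boxes.
\end{theorem}

\begin{proof}
Let $\pi:\R^d\to\R^{d-1}$ delete the last coordinate.
Consider each $d$-point subset of $X$ whose projection spans a $(d-1)$-dimensional simplex $\tau$.
It lies on the graph of a unique affine function $f$ on $\R^{d-1}$.
Put $f$ into a set $V_Q$ for every standard box $Q$ which $dM_0$-fits $\tau$.
By Lemma~\ref{l:std}, we have $\sum_Q|V_Q|=O(n^d)$, and the nonempty sets $V_Q$ are formed by sorting in time $O(n^d\ln n)$.

Regard $V_Q$ as a subset of $\R^d$ by taking coefficients in the local coordinates of $Q$, and compute a $4d$-WSPD of it.
For each of its pairs $\{A,B\}$, choose $g\in A$ and $g'\in B$ and output the box $Q[g,\,3\|g-g'\|_Q]$.
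By Fact~\ref{f:wspd}, the number of boxes and the running time are as claimed.

Let $\sigma$ be a $d$-dimensional simplex with vertices in $X$, and let $Q$ be a standard box which $M_0$-fits $\pi\sigma$.
The simplex has at most $d$ upper facets, and their projections cover $\pi\sigma$.
So some upper facet $F^+$ satisfies $\vol\pi F^+\ge(\vol\pi\sigma)/d$.
The same holds for some lower facet $F^-$.
The affine functions $f^+$ and $f^-$ whose graphs contain these facets therefore belong to $V_Q$.

The difference $f^+-f^-$ vanishes at the projections of the $d-1$ common vertices of the two facets.
At the projection of the remaining vertex of $F^+$, it equals the vertical height $h>0$ of this vertex above the hyperplane of $F^-$.
Put $\Delta=\|f^+-f^-\|_Q$.
Lemma~\ref{l:bary}({\tt b}), applied to $\pi F^+$, gives $\Delta=O(h)$.
Consequently,
\begin{equation}\label{e:vol}
\vol\sigma=\frac hd\,\vol\pi F^-=\Omega(\Delta\vol Q).
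\end{equation}

Take a pair of the WSPD which separates $f^+$ from $f^-$.
The norm $\|\cdot\|_Q$ is between $1$ and $d$ times the Euclidean norm of the coefficients.
So, in this norm, the representative $g$ is within $\Delta/4$ of one of $f^+,f^-$, and $g'$ is within $\Delta/4$ of the other.
Hence $\Delta/2\le\|g-g'\|_Q\le3\Delta/2$.
Every point $(y,t)\in\sigma$ satisfies $y\in Q$ and $f^-(y)\le t\le f^+(y)$, and thus
$$|t-g(y)|\le5\Delta/4\le3\|g-g'\|_Q.$$
So the output box contains $\sigma$.
Its volume is at most $9\Delta\vol Q$, which is $O(\vol\sigma)$ by \eqref{e:vol}.

For the lower bound, let $m=\lfloor(n-1)/d\rfloor$ and let $X$ contain the set
\begin{equation}\label{e:axes}
\{0\}\cup\{6^je_i\mid1\le i\le d,\ 1\le j\le m\}.
\end{equation}
Consider the $m^d$ simplices with vertices $0,6^{j_1}e_1,\dots,6^{j_d}e_d$.
A box which $M$-fits those with indices $(j_i)$ and $(j'_i)$ also contains the one with indices $\max\{j_i,j'_i\}$.
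Comparing volumes gives $|j_i-j'_i|\le\log_6M$ for all $i$.
So each box serves $O(1)$ of these simplices.
\hfill$\Box$
\end{proof}

\subsection{Constructing a common collection}
Given $\eps\in(0,1]$, set $\eta=\eps/4$, $L=2^d/\eta$, and $\delta=\eta^2/(2d)$.
Note that $L/\delta=O(\eps^{-3})$.

\begin{lemma}\label{l:grid}
In time $O(n^d\ln n+n^d\eps^{-3d})$, one can compute a set $C$ of $O(n^d\eps^{-3d})$ points with the following property.
For any affinely independent $x_0,\dots,x_j\in X$, $0\le j\le d$, and any $t_1,\dots,t_j\in[-L,L]$, it contains a point $x_0+\sum t'_i(x_i-x_0)$ with $|t'_i-t_i|\le\delta$ for all $i$.
\end{lemma}

\begin{proof}
There are $O(n^d)$ tuples with $j<d$, and we give each of them its own grid of $O((L/\delta)^j)$ points.
For $j=d$, take each box from Theorem~\ref{t:boxes} and add to $C$ all the points whose local coordinates are multiples of $\theta=\delta/(2M)$ and are at most $2dL+2$ in absolute value.

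Let such a box $M$-fit the simplex with vertices $x_0,\dots,x_d$.
The local coordinates of $x_0+\sum t_i(x_i-x_0)$ are at most $2dL+1$ in absolute value, so rounding them gives a point of $C$.
The displacement has the form $\theta(b-b')$ with $b,b'$ in the box.
By Lemma~\ref{l:bary}({\tt a}), it changes each barycentric coordinate $t_i$ by at most $2M\theta=\delta$.
\hfill$\Box$
\end{proof}

\begin{theorem}\label{t:upper}
For any $\eps\in(0,1]$ and any $n$-point set $X\subset\R^d$, one can compute, in time $O(n^d\ln n+n^d\eps^{-3d})$, a set of $O(n^d\eps^{-3d})$ points which is a $(\lambda(\nu)+\eps)$-collection for $X$ in every norm $\nu$.
\end{theorem}

\begin{proof}
Take the set $C\supseteq X$ from Lemma~\ref{l:grid}.
Fix a norm $\nu$ and a point $p\notin X$, and write $\lambda=\lambda(\nu)<2$.
Let $x_0$ be a $\nu$-nearest point of $X$ to $p$, and rescale $\nu$ so that $\nu(x_0-p)=1$.
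Put $S=\{x\in X\mid\nu(x-p)\le1/\eta\}$.

Starting from $E_0=\{x_0\}$, we build flats $E_i=\aff\{x_0,\dots,x_i\}$ as follows.
While $S$ has a point at $\nu$-distance greater than $\eta$ from $E_{i-1}$, let $x_i$ be a farthest such point and let $h_i$ be its distance from $E_{i-1}$.
The process stops at a flat $E_j$, $j\le d$, which is within $\eta$ of every point of $S$.
By Lemma~\ref{l:flat}({\tt a}), there is a point $q=x_0+\sum t_i(x_i-x_0)$ such that
$$\nu(x'-q)\le\lambda\,\nu(x'-p)\quad\mbox{for all }x'\in E_j.$$
In particular, $\nu(q-x_0)\le2$.

To bound $t_i$, pass to the quotient of $(\R^d,\nu)$ by the subspace $E_{i-1}-x_0$.
There the vector $x_l-x_0$ has norm $0$ for $l<i$, norm $h_i$ for $l=i$, and norm at most $h_i$ for $l>i$.
So $|t_i|h_i\le2+h_i\sum_{l>i}|t_l|$.
As $h_i>\eta$, downward induction gives $|t_i|\le2^{j-i+1}/\eta\le L$.
Since $\nu(x_i-x_0)\le2/\eta$, Lemma~\ref{l:grid} provides $c\in C$ with $\nu(c-q)\le2d\delta/\eta=\eta$.

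For $x\in S$, choose $x'\in E_j$ with $\nu(x-x')\le\eta$.
Using $\nu(x-p)\ge1$, we obtain
$$\nu(x-c)\le2\eta+\nu(x'-q)\le2\eta+\lambda(\nu(x-p)+\eta)\le(\lambda+\eps)\,\nu(x-p).$$
The case $x=x_0$ yields $\nu(c-p)\le\lambda+\eps+1\le4$.
For $x\in X\setminus S$, we have $\nu(x-p)>4/\eps$, and so $\nu(x-c)\le\nu(x-p)+4\le(1+\eps)\,\nu(x-p)$.
\hfill$\Box$
\end{proof}

\section{Optimality of the factor and of the exponent}
\subsection{Linear images of one norm}
If a zone misses the hyperplane spanned by the input, we can move the zone by linear maps which leave the input in place.

\begin{lemma}\label{l:shear}
Let $1\le\alpha<\lambda(\nu)$ and let $Y$ consist of $d$ affinely independent points.
For every $K\ge1$, there are $\Omega(K^{d-1})$ pairwise disjoint $\alpha$-zones of $Y$ whose norms are linear images of $\nu$ of distortion $O(K)$.
The constants depend on $\nu$, $\alpha$, and $Y$.
\end{lemma}

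\begin{proof}
Choose Cartesian coordinates in which $H=\aff Y$ is the hyperplane $y_d=0$.
By Lemma~\ref{l:flat}({\tt b}) and \eqref{e:aff}, some linear image of $\nu$ defines a zone $U$ of $Y$ which misses $H$.
Let $D$ be the Euclidean diameter of $U$ and let $\beta=\min_{y\in U}|y_d|>0$.

For $w\in H$ with $|w|\le K$, define a linear map by
$$T_w(h+te_d)=h+t(w+Ke_d),\qquad h\in H,\ t\in\R.$$
Its inverse sends $h+te_d$ to $h+t(e_d-w)/K$.
The Euclidean operator norms of these two maps are at most $3K$ and $3$.
Since $T_w$ fixes $Y$, the set $T_wU$ is a zone of $Y$ in a linear image of $\nu$ of distortion $O(K)$.

Suppose that $T_w(h+te_d)=T_{w'}(h'+t'e_d)$, where both arguments lie in $U$.
Then $t=t'$ and $t(w-w')=h'-h$, so $|w-w'|\le D/\beta$.
It remains to let $w$ range over a cubic lattice in $H$ with step $1+D/\beta$.
\hfill$\Box$
\end{proof}

Letting $K\to\infty$ gives the following.

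\begin{theorem}\label{t:lambda}
If $1\le\alpha<\lambda(\nu)$ and $X$ contains $d$ affinely independent points, then there is no finite common $\alpha$-collection for $X$ and the family of linear images of $\nu$.
\end{theorem}

Combine this with Theorem~\ref{t:upper} and Fact~\ref{f:lambda}.
The linear images of $\nu$ admit finite common $(1+\eps)$-collections for all finite $X$ and all $\eps>0$ if and only if $d=2$ or $\nu$ is a Mahalanobis norm.

\subsection{The family of all norms}
\begin{lemma}\label{l:simplex}
Let $C$ be a finite common $\alpha$-collection for $X$ and $\F_{all}$, and let $x_1,\dots,x_d\in X$ be affinely independent.
For any $r_1,\dots,r_d>0$, the set $C$ contains a point $\sum\mu_ix_i$ with $\sum\mu_i=1$ such that
\begin{equation}\label{e:mu}
r_j|1-\mu_j|+\sum_{i\ne j}r_i|\mu_i|\le\alpha r_j,\qquad j=1,\dots,d.
\end{equation}
If all $r_i=1$, these conditions imply $\mu_j\ge1-\alpha/2$ for all $j$.
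\end{lemma}

\begin{proof}
Put $Y=\{x_1,\dots,x_d\}$ and $H=\aff Y$, and take $p\notin H$.
Define a norm by $\nu\big(\sum t_i(x_i-p)\big)=\sum r_i|t_i|$, and let $U=U_\alpha(p,Y,\nu)$.
The points of $U\cap H$ are exactly those described by \eqref{e:mu}.

Let $T$ be an affine bijection which fixes $H$ pointwise and contracts the orthogonal direction.
Since $U$ is bounded and $C$ is finite, a strong enough contraction makes $TU$ miss $C\setminus H$.
But $TU$ is a zone of $Y$, so $C$ meets $TU\cap H=U\cap H$.
The last claim follows from $\sum_{i\ne j}|\mu_i|\ge|1-\mu_j|$.
\hfill$\Box$
\end{proof}

Call $X$ \emph{generic} if its $dn$ coordinates are algebraically independent over $\mathbb Q$.
Almost every $n$-point set is generic.

\begin{lemma}\label{l:generic}
If $X$ is generic, any point $c$ lies in the relative interiors of at most $\binom{d^2}d$ of the $(d-1)$-dimensional simplices spanned by $X$.
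\end{lemma}

\begin{proof}
Let $F_1,\dots,F_m$ be these simplices.
The flat $E=\bigcap_l\aff F_l$ contains $c$ and is the intersection of at most $d$ of the hyperplanes $\aff F_l$.
Let $Z$ be the set of vertices of the corresponding simplices, so that $|Z|\le d^2$.
The flat $E$ is defined over the field generated by the coordinates of $Z$, and hence the points with coordinates in this field are dense in $E$.
Choose such a point $c'$ so close to $c$ that it lies in the relative interior of every $F_l$.

Suppose that some $F_l$ has a vertex $x\notin Z$.
The point $c'$ and the other $d-1$ vertices span $\aff F_l$.
So $x$ satisfies a nontrivial linear equation over the field generated by the coordinates of $X\setminus\{x\}$, contrary to genericity.
Thus every $F_l$ has all its vertices in $Z$.
\hfill$\Box$
\end{proof}

\begin{theorem}\label{t:all}
Let $n\ge d\ge2$, with $d$ and $\alpha$ fixed.\\
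{\rm({\tt a})} If $1\le\alpha\le2-2/d$, no set containing $d$ affinely independent points has a finite common $\alpha$-collection for $\F_{all}$.\\
{\rm({\tt b})} If $2-2/d<\alpha<2$, then $N(n,\alpha,\F_{all})=\Theta(n^d)$.
Every generic $n$-point set requires at least $\binom nd/\binom{d^2}d$ candidates.\\
{\rm({\tt c})} If $\alpha\ge2$, then $N(n,\alpha,\F_{all})=n$.
\end{theorem}

\begin{proof}
({\tt a}) It suffices to treat $\alpha=2-2/d$.
Suppose that a finite collection exists, and apply Lemma~\ref{l:simplex} with $r_1<1$ and $r_2=\dots=r_d=1$.
By finiteness, a single point satisfies \eqref{e:mu} for a sequence of such values $r_1$ tending to $1$.
By continuity, it also satisfies \eqref{e:mu} for $r_1=1$.
So $\mu_j\ge1/d$, and hence $\mu_j=1/d$, for all $j$.
For this point, the inequality with $j=1$ reads $(1-1/d)(r_1+1)\le(2-2/d)r_1$.
This means $r_1\ge1$, a contradiction.

({\tt b}) The upper bound follows from Theorem~\ref{t:upper} with $\eps=\alpha-2+2/d$ and from Fact~\ref{f:lambda}({\tt a}).
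A generic set spans $\binom nd$ simplices of dimension $d-1$.
By Lemma~\ref{l:simplex}, a finite collection meets the relative interior of each of them, and Lemma~\ref{l:generic} gives the lower bound.

({\tt c}) This is the Example of Sect.~2.
\hfill$\Box$
\end{proof}

\subsection{Weighted Euclidean norms}
For small $\eps$, the exponent $d$ is forced even if only the units of the coordinates are unknown.

\begin{theorem}\label{t:weights}
Let $\F$ consist of the norms $\big(\sum w_iy_i^2\big)^{1/2}$ with $w_1,\dots,w_d>0$.
If $n>d$ and $0<\eps\le1/(96d^2)$, then $N(n,1+\eps,\F)=\Omega((n/\eps)^d)$.
\end{theorem}

\begin{proof}
Let $Y=\{0,e_1,\dots,e_d\}$, $p\in[\frac1{4d},\frac1{2d}]^d$, and $c\in U_{1+\eps}(p,Y,|\cdot|)$.
The convex hull of $Y$ contains the ball of radius $1/(4d)$ centered at $p$.
So some $x\in Y$ satisfies $\langle p-x,c-p\rangle\ge|c-p|/(4d)$, and then
$$|c-p|/(2d)\le|c-x|^2-|p-x|^2\le3\eps|p-x|^2\le6\eps.$$
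Thus the zone lies within distance $12d\eps\le1/(8d)$ of $p$.
Taking $p$ from a grid with step $25d\eps$, we get $\Omega(\eps^{-d})$ disjoint zones of $Y$ in the cube $[\frac1{8d},\frac5{8d}]^d$.

The $m^d$ diagonal maps with entries $6^{j_1},\dots,6^{j_d}$, $1\le j_i\le m$, send this cube to pairwise disjoint sets and send $Y$ into the set \eqref{e:axes}.
By \eqref{e:aff}, the images of our zones are zones in norms of $\F$.
\hfill$\Box$
\end{proof}

\section{Linear-size common collections}
\subsection{Families of bounded distortion}
Fix $\eps\in(0,1]$.
In this subsection, constants may depend on $d$ and $\eps$ but not on $\kappa$.
For each $\rho=2^i$, $i\in\mathbb Z$, choose a maximal subset $X_\rho\subseteq X$ with pairwise Euclidean distances at least $\rho$.
For $s\ge1$, call two distinct points of $X_\rho$ \emph{$s$-neighbors} if their distance is at most $2s\rho$.
Let $a(\rho,s)$ be the number of points of $X_\rho$ which have an $s$-neighbor.

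\begin{lemma}\label{l:active}
For every $s\ge1$, we have $\sum_\rho a(\rho,s)=O(n\ln2s)$.
\end{lemma}

\begin{proof}
Fix a $10$-WSPD of $X$ with $O(n)$ pairs.
Suppose that $u\in X_\rho$ has an $s$-neighbor, and let $u'$ be a nearest one.
Take a pair $\{A,B\}$ with $u\in A$ and $u'\in B$.
The diameter of $A$ is less than $|u-u'|$, so $u$ is the only point of $X_\rho$ in $A$.
Moreover, $dist(A,B)\le|u-u'|\le2s\rho$ and $\rho\le|u-u'|\le1.2\,dist(A,B)$.
Hence each side of each pair accounts for $O(\ln2s)$ choices of $(\rho,u)$.
\hfill$\Box$
\end{proof}

Put $\gamma=\eps^2/(200d)$.
For given $\rho$ and $s\le24\kappa/\eps$, we use two kinds of grids.

\begin{itemize}
\item[$\bullet$] The \emph{point grid} at $z$ is a union of $d$ axis-parallel lattices with origin $z$.
The $i$-th of them has step $\gamma\kappa\rho$ in coordinate $i$ and step $\gamma\rho$ in the other coordinates.
We keep the points within distance $\kappa\rho/\gamma$ of $z$.
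There are $O(\kappa^{d-1})$ of them.\smallskip
\item[$\bullet$] The \emph{pair grid} at $(u,v)$ uses Cartesian coordinates with origin $u$ and first axis through $v$.
For each $i\in\{2,\dots,d\}$ and each power of two $W\in[\rho,8\kappa\rho]$, take the lattice with step $\gamma s\rho$ in coordinate $1$, step $\gamma W$ in coordinate $i$, and step $\gamma\rho$ in the others.
We keep its points $c$ with $|c_1|\le\kappa\rho/\gamma$ and $|c_l|\le W/\gamma$ for all $l\ge2$.
Each lattice contributes $O\big((\kappa/s)(W/\rho)^{d-2}\big)$ points.
Summing over $W$ gives $O(\kappa^{d-1}/s)$ points if $d\ge3$, and $O((\kappa/s)\ln2\kappa)$ points if $d=2$.
\end{itemize}

Start with $C=X$.
For every $\rho$ and every power of two $s\in[1,24\kappa/\eps]$, do the following.
Call a point of $X_\rho$ \emph{crowded} if it has at least $\sqrt s$ $s$-neighbors.
Choose a maximal set $Z$ of crowded points with pairwise distances at least $5s\rho$, and add to $C$ the point grid at each $z\in Z$.
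For every non-crowded $u\in X_\rho$ and each $s$-neighbor $v$ of $u$, add the pair grid at $(u,v)$.

\begin{lemma}\label{l:kappa}
The set $C$ is a common $(1+\eps)$-collection for $X$ and $\F_\kappa$.
Its size is $O(n\kappa^{d-1})$ if $d\ge3$, and $O(n\kappa\ln2\kappa)$ if $d=2$.
\end{lemma}

\begin{proof}
Distinct points of $Z$ have disjoint sets of $s$-neighbors, so $|Z|\le a(\rho,s)/\sqrt s$.
The number of pair grids for given $\rho,s$ is at most $a(\rho,s)\sqrt s$.
For $d\ge3$, we thus add $O(a(\rho,s)\kappa^{d-1}/\sqrt s)$ points.
By Lemma~\ref{l:active}, the total is
$$O(n\kappa^{d-1})\sum_{s=1,2,4,\dots}\frac{\ln2s}{\sqrt s}=O(n\kappa^{d-1}).$$
For $d=2$, the same count has an extra factor $\ln2\kappa$.

Now let $\nu\in\F_\kappa$ be scaled so that its minimum on the Euclidean unit sphere is $1$.
Then $|y|\le\nu(y)\le\kappa|y|$ for all $y$.
Take any $p$, a $\nu$-nearest point $x\in X$, and $r=\nu(x-p)$.
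We begin as in \citet[Lemmas 1 and 2]{Shen2021}.
By the triangle inequality, it suffices to find $c\in C$ with $\nu(c-p)\le\eps r$.
We may also assume that $\nu(y-x)>(1+\eps)\nu(y-p)$ for some $y\in X$, since otherwise $x$ itself is a suitable candidate.
Then $r\le\nu(y-p)<r/\eps$, and so $r<\nu(x-y)<2r/\eps$.

Choose $\rho$ with $4\kappa\rho\le r<8\kappa\rho$, and points $u,v\in X_\rho$ with $|u-x|,|v-y|<\rho$.
As $\nu(u-x),\nu(v-y)\le r/4$, we have
$$u\ne v,\qquad\nu(u-p)\le5r/4,\qquad\nu(u-v)\le3r/\eps.$$
Let $s$ be the power of two with $s\rho\le|u-v|<2s\rho$.
Then $1\le s\le24\kappa/\eps$ and $v$ is an $s$-neighbor of $u$.
Note that $\nu(c-p)\le\eps r$ implies $\nu(c-u)\le3r<24\kappa\rho$.

\smallskip\emph{Case 1: $u$ is crowded.}
Take $z\in Z$ with $|z-u|<5s\rho$.
Choose a vector $w$ with $\nu(w)=|w|=1$ and an index $i$ with $|w_i|\ge1/d$.
Move $p$ along $w$ until its $i$-th coordinate agrees with the $i$-th lattice at $z$, and then round the other coordinates.
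The resulting lattice point $c$ satisfies $\nu(c-p)\le2d\gamma\kappa\rho\le\eps r$.
It belongs to $C$, because $|c-z|\le24\kappa\rho+5s\rho\le\kappa\rho/\gamma$.

\smallskip\emph{Case 2: $u$ is not crowded.}
Use the coordinates of the pair grid at $(u,v)$.
Choose a vector $w$ with $\nu(w)\le r$ and an index $i\ge2$ which together maximize $|w_i|$.
Since $4\rho\le r/\kappa\le|w_i|\le r<8\kappa\rho$, one of the permitted values $W$ satisfies $W\le|w_i|<2W$.
Consider the lattice with these $i$ and $W$.
Move $p$ along $w$ to round coordinate $i$, then along $v-u$ to round coordinate $1$, and finally round the remaining coordinates.
No step changes a coordinate rounded earlier.
The resulting lattice point $c$ satisfies
$$\nu(c-p)\le\gamma r+\gamma\,\nu(u-v)+d\gamma\kappa\rho\le\gamma r(1+3/\eps+d/4)\le\eps r.$$
As $\nu(c-u)\le3r$, we have $|c_1|\le24\kappa\rho$ and, by the choice of $w$, also $|c_l|\le3|w_i|\le6W$ for $l\ge2$.
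So $c\in C$.
\hfill$\Box$
\end{proof}

\begin{theorem}\label{t:kappa}
Fix $d\ge3$ and $\alpha$ with $1<\alpha<2-2/d$.
Then $N(n,\alpha,\F_\kappa)=\Theta(n\kappa^{d-1})$ uniformly in $n\ge d$ and $\kappa\ge1$.
\end{theorem}

\begin{proof}
The upper bound is Lemma~\ref{l:kappa}.
For the lower bound, apply Lemma~\ref{l:shear} to the norm $\ell_1$ and a fixed set $Y$.
For all $\kappa$ above some constant, it gives $\Omega(\kappa^{d-1})$ disjoint zones of $Y$ in norms of $\F_\kappa$.
Let $X$ contain $\lfloor n/d\rfloor$ translates of $Y$, placed so far apart that all the translated zones are disjoint.
For the remaining values of $\kappa$, the bound $N(n,\alpha,\F_\kappa)\ge n$ suffices.
\hfill$\Box$
\end{proof}

\subsection{Families of unbounded distortion}
Any unbounded family, however sparse, destroys linear size.
The input will be a Minkowski sum of two-point sets, as in the classical example with $\frac n2\log_2n$ unit distances \citep[see][]{BMP}.
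Each summand is paired with its own norm.

\begin{theorem}\label{t:linear}
Fix $d\ge2$, a number $\alpha\in(1,2)$, and a nonempty family $\F$ of norms on $\R^d$.
If the distortions in $\F$ are bounded, then $N(n,\alpha,\F)=O(n)$.
Otherwise, $N(n,\alpha,\F)\ge n+\frac n2\log_2n$ whenever $n$ is a power of two, and hence $N(n,\alpha,\F)=\Omega(n\ln n)$.
\end{theorem}

\begin{proof}
The first claim follows from Lemma~\ref{l:kappa}.
For the second, take norms $\nu_k\in\F$ with distortions tending to infinity.
Rescale them to have maximum $1$ on the Euclidean unit sphere, so that their minima $m_k$ on it tend to $0$.
By the Arzel\`a--Ascoli theorem, we may assume that they converge uniformly on the sphere to a nonzero seminorm.
Its kernel $E$ is a proper subspace of $\R^d$.

We construct sets $Y_j$ of $2^j$ points with two properties.
No difference of distinct points of $Y_j$ lies in $E$.
The subsets of $Y_j$ have, in total, $2^j+j2^{j-1}$ pairwise disjoint $\alpha$-zones in norms of $\F$.
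Start with $Y_0=\{0\}$ and its zone $\{0\}$.

Suppose that $Y_j$ and its chosen zones lie in the Euclidean ball $B$ of radius $R>0$ centered at the origin.
We seek a norm $\nu=\nu_k$ and a vector $v$ such that
\begin{equation}\label{e:v}
|v|-\frac{\alpha\,\nu(v)}{2m_k}>2R,\qquad 2\nu(v)<\nu(a-a')\ \mbox{ for all distinct }a,a'\in Y_j.
\end{equation}
Take $v$ of length $10R/(2-\alpha)$ with $\nu_k(v)=m_k|v|$.
The left side of the first inequality is then $5R$.
The second inequality holds for large $k$, because $m_k|v|\to0$ while each $\nu_k(a-a')$ has a positive limit.
Fix such a $k$.
Both inequalities are strict, so a small perturbation of $v$ also ensures that $v\notin Y_j-Y_j+E$.
The set $Y_{j+1}=Y_j\cup(Y_j+v)$ then has $2^{j+1}$ points and the first property.

Let $U=U_\alpha(v/2,\{0,v\},\nu)$.
For $c\in U$, both $|c|$ and $|c-v|$ are at most $\alpha\nu(v)/(2m_k)$.
By \eqref{e:v} and the triangle inequality, both of them exceed $2R$.
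Hence each set $a+U$, $a\in Y_j$, misses the disjoint balls $B$ and $B+v$, which contain the old zones and their translates.
The set $a+U$ is a zone of $\{a,a+v\}$.
These $2^j$ new zones are pairwise disjoint, since the $\nu$-diameter of $U$ is at most $\alpha\nu(v)<\nu(a-a')$.
Altogether, we have
$$2(2^j+j2^{j-1})+2^j=2^{j+1}+(j+1)2^j$$
disjoint zones, which completes the induction.
The bound for other $n$ follows because $N(n,\alpha,\F)$ is nondecreasing in $n$.
\hfill$\Box$
\end{proof}

\section{Conclusion}
For factors between $1$ and $2$, Shenmaier's linear bound extends from one norm precisely to the families of bounded distortion.
Serving all norms costs $\Theta(n^d)$ candidates when $2-2/d<\alpha<2$, and no finite number suffices for smaller factors.

Three quantitative questions remain open.
For Mahalanobis norms and small $\eps$, the coefficient of $n^d$ lies between $\Omega(\eps^{-d})$ and $O(\eps^{-3d})$.
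The optimal dependence on $\kappa$ is not determined for $2-2/d\le\alpha<2$, and in particular in the plane.
Finally, we do not know whether some unbounded family attains the order $n\ln n$.

\begin{thebibliography}{99}
\bibitem[Amir(1986)]{Amir}
Amir D (1986) Characterizations of inner product spaces. Birkh\"auser, Basel

\bibitem[Barequet and Har-Peled(2001)]{BH}
Barequet G, Har-Peled S (2001) Efficiently approximating the minimum-volume bounding box of a point set in three dimensions. J Algorithms 38:91--109

\bibitem[Bohnenblust(1938)]{Boh}
Bohnenblust F (1938) Convex regions and projections in Minkowski spaces. Ann Math 39:301--308

\bibitem[Brass et~al.(2005)]{BMP}
Brass P, Moser W, Pach J (2005) Research problems in discrete geometry. Springer, New York

\bibitem[Callahan and Kosaraju(1995)]{CK}
Callahan PB, Kosaraju SR (1995) A decomposition of multidimensional point sets with applications to $k$-nearest-neighbors and $n$-body potential fields. J ACM 42:67--90

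\bibitem[Durier and Michelot(1986)]{DM}
Durier R, Michelot C (1986) Sets of efficient points in a normed space. J Math Anal Appl 117:506--528

\bibitem[Gustafson and Kessel(1979)]{GK}
Gustafson DE, Kessel WC (1979) Fuzzy clustering with a fuzzy covariance matrix. In: Proc. IEEE Conference on Decision and Control, pp 761--766

\bibitem[Kakutani(1939)]{Kakutani}
Kakutani S (1939) Some characterizations of Euclidean space. Jpn J Math 16:93--97

\bibitem[Kerber and Sharathkumar(2013)]{KS}
Kerber M, Sharathkumar R (2013) Approximate \v Cech complexes in low and high dimensions. arXiv:1307.3272

\bibitem[Kobos(2014)]{Kobos}
Kobos T (2014) Hyperplanes of finite-dimensional normed spaces with the maximal relative projection constant. arXiv:1411.6214

\bibitem[Shenmaier(2019)]{Shen2019}
Shenmaier VV (2019) A structural theorem for center-based clustering in high-dimensional Euclidean space. In: Proc. LOD 2019, LNCS 11943, pp 284--295

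\bibitem[Shenmaier(2021)]{Shen2021}
Shenmaier VV (2021) Linear-size universal discretization of geometric center-based problems in fixed dimensions. arXiv:2108.10900

\bibitem[Shenmaier(2022)]{Shen2022}
Shenmaier VV (2022) Polynomial approximate discretization of geometric centers in high-dimensional Euclidean space. Adv Data Anal Classif 16:1039--1067

\bibitem[Wendell and Hurter(1973)]{WH}
Wendell RE, Hurter AP (1973) Location theory, dominance, and convexity. Oper Res 21:314--320
\end{thebibliography}
\end{document}
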